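# A Short Proof of the Oracle Inequality for Penalized Error Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett, Boucheron, and Lugosi turn error estimates with tails $ce^{-2m\epsilon^2}$ into a model selection rule, and state for it an oracle inequality with remainder $\sqrt{\log(ce)/(2m)}$. This note proves their theorem by a union bound and one change of variable, with no auxiliary lemma. The proof gives the stated remainder, whereas the original argument, when written out, gives $\log(2ce)$ in place of $\log(ce)$. It covers all $c\ge1$, and hence every application in their paper. A separate section settles the case $c<1$: the inequality remains true down to an explicit threshold and is false below it.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathcal X\times\mathcal Y$, and fix a loss function $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. For a measurable prediction rule $f:\mathcal X\to\mathcal Y$, write

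$$L(f)=\mathbb E\,\ell(f(X),Y),\qquad \widehat L_n(f)=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i),$$

and let $L^*=\inf_f L(f)$. When $f$ depends on the data, the expectation defining $L(f)$ is over $(X,Y)$ only. Suppose that a rule $\widehat f_k$ has been fitted in each of the classes $\mathcal F_1,\mathcal F_2,\dots$. Model selection asks which of these rules to use.

The main theorem of Bartlett, Boucheron, and Lugosi [2, Theorem 1] shows that one may simply minimize an estimate of $L(\widehat f_k)$ plus a small term that grows with $k$. Their proof derives a tail inequality from the union bound, converts it to a bound on the mean by a lemma cited from [3], and compares the selected rule with the best rule in each class.

The proof below keeps the union bound and the comparison, and does without the cited lemma. The new point is that the substitution $t=u-1/(2u)$ bounds the tail by an exact derivative, whose integral is precisely the required constant. Section 2 contains the theorem and its whole proof. Section 3 compares the two arguments. Section 4, which is not needed for $c\ge1$, finds all values of $c$ for which the theorem is true.

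Background on complexity penalties can be found in Barron, Birgé, and Massart [1], Devroye, Györfi, and Lugosi [3], and Koltchinskii [5]. The closest later argument that I know is Lemma 2.1 of Lugosi and Wegkamp [7]. It avoids integration by charging the maximal loss whenever a penalty is too small. Under the assumption below, that method gives a remainder of order $\sqrt{(\log m)/m}$, so it does not recover the theorem. The antiderivative used in Section 2 comes from the classical estimate of the normal tail (Feller [4, Section VII.1]). The example in Section 4 borrows the idea of making tail events disjoint from Lai and Robbins [6].

## 2 Selection by penalized error estimates

The sample size $n$ is fixed, and the constants may depend on it.

**Assumption 1** *The real random variables $R_{n,1},R_{n,2},\dots$ and the constants $c,m>0$ satisfy*

$$\mathbb P\left[L(\widehat f_k)>R_{n,k}+\epsilon\right]\le ce^{-2m\epsilon^2}\qquad(k\ge1,\ \epsilon>0).\tag{1}$$

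Following [2], define the penalized estimate and the penalty by

$$\tilde L_n(\widehat f_k)=R_{n,k}+\sqrt{\frac{\log k}{m}},\qquad C_n(k)=\tilde L_n(\widehat f_k)-\widehat L_n(\widehat f_k).$$

The selected rule is $f_n=\widehat f_K$, where $K$ minimizes $\tilde L_n(\widehat f_k)$ over $k$. As in [2], these choices are assumed to exist and to be measurable. By (1), the negative part of $C_n(k)$ is integrable, so $\mathbb EC_n(k)\in(-\infty,\infty]$ is well defined.

**Theorem 1** (Bartlett, Boucheron, and Lugosi [2]). *Under Assumption 1, every $\epsilon>0$ satisfies*

$$\mathbb P\left[L(f_n)-\tilde L_n(f_n)>\epsilon\right]\le2ce^{-2m\epsilon^2}.\tag{2}$$

*If in addition each $\widehat f_k$ minimizes $\widehat L_n$ over $\mathcal F_k$, and $c\ge1$, then*

$$\mathbb EL(f_n)-L^*\le\inf_k\left[\mathbb EC_n(k)+\left(\inf_{f\in\mathcal F_k}L(f)-L^*\right)\right]+\sqrt{\frac{\log(ce)}{2m}}.\tag{3}$$

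The statement in [2] puts no lower bound on $c$. Some bound is needed, since the remainder is not even real for $c<1/e$. Theorem 2 below extends (3) to every $c$ for which it is true.

**Proof.** Put

$$Z=\sqrt{2m}\left(L(f_n)-\tilde L_n(f_n)\right)_+,\qquad s_k=\sqrt{2\log k},\qquad A=\sum_{k\ge2}k^{-2}<\frac23.$$

If $Z>t>0$, then $L(\widehat f_k)>R_{n,k}+(t+s_k)/\sqrt{2m}$ for some $k$, namely $k=K$. Since $s_1=0$ and $s_k>1$ for $k\ge2$, the union bound and (1) give

$$\mathbb P[Z>t]\le c\sum_{k\ge1}e^{-(t+s_k)^2}\le ce^{-t^2}\left(1+Ae^{-2t}\right).\tag{4}$$

Taking $t=\epsilon\sqrt{2m}$ proves (2).

Now substitute $t=u-1/(2u)$ with $u\ge1$. Then $e^{2t}\ge e\,(e^{u-1})^2\ge eu^2\ge4Au^2$, and so

$$e^{-t^2}\left(1+Ae^{-2t}\right)\le e^{-t^2+1/(4u^2)}=e^{1-u^2}.\tag{5}$$

With $b=\sqrt{\log(ce)}\ge1$, it follows that

$$\begin{aligned}
\mathbb EZ&\le b-\frac1{2b}+\int_{b-1/(2b)}^\infty\mathbb P[Z>t]\,dt\\
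&\le b-\frac1{2b}+\int_b^\infty e^{b^2-u^2}\left(1+\frac1{2u^2}\right)du\qquad\text{(by (4) and (5))}\\
&=b-\frac1{2b}+\left[-\frac{e^{b^2-u^2}}{2u}\right]_b^\infty=b.
\end{aligned}\tag{6}$$

Finally, for any $k$ and any fixed $f\in\mathcal F_k$, the choices of $K$ and $\widehat f_k$ give

$$L(f_n)\le\tilde L_n(\widehat f_k)+\frac Z{\sqrt{2m}}\le\widehat L_n(f)+C_n(k)+\frac Z{\sqrt{2m}}.\tag{7}$$

Take expectations, use $\mathbb E\widehat L_n(f)=L(f)$ and (6), and take the infimum over $f$ and $k$. This is (3). ∎

## 3 Comparison with the original argument

The proof in [2] discards the cross term $2ts_k$ in (4), obtains (2), and then invokes [3, page 208]. The fact used there is that a nonnegative variable with $\mathbb P[Z>t]\le Ce^{-t^2}$, where $C\ge1$, has mean at most $\sqrt{\log(Ce)}$. Its usual proof passes to the second moment, splits the tail integral at an optimized threshold, and returns to the mean by the Cauchy–Schwarz inequality.

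The present proof integrates the first moment directly, at the cost of the elementary inequality (5). Like [7], it also needs no minimizer of $L$ in $\mathcal F_k$. The original argument is already short, so the saving in length is modest. However, that argument does not reach the stated constant: inequality (2) has $C=2c$, and the lemma therefore yields $\sqrt{\log(2ce)/(2m)}$.

No better integration of (2) can repair this. Let $T\ge0$ have tail $e^{-t^2}$, so that $\mathbb ET=\sqrt\pi/2$, and let $c\ge1$. The variable $W=\sqrt{\log(2c)+T^2}$ satisfies $\mathbb P[W>t]\le2ce^{-t^2}$. It is a convex function of $T$, so Jensen's inequality gives

$$\mathbb EW\ge\sqrt{\log(2c)+\pi/4}>\sqrt{\log(ce)}.$$

Thus one must use more than (2), and the factor $e^{-2t}$ kept in (4) supplies what is missing. I know of no earlier complete proof of (3) with the stated constant.

The applications in [2] use this constant. The hold-out remainder $1/\sqrt{2m}$ is the case $c=1$. The remainder $8.23/\sqrt n$ for empirical shatter coefficients is the case $c=2$, $m=n/80$. The remainder $2.13/\sqrt n$ for maximal discrepancy is the case $c=1$, $m=n/9$.

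## 4 Small values of $c$

The threshold for $c$ is determined by the number

$$\kappa=\int_0^\infty\sum_{k\ge1}e^{-(t+s_k)^2}\,dt.$$

**Theorem 2** *The equation $\sqrt{\log(ce)}=\kappa c$ has a smallest solution $c_0$, and $e^{-1}<c_0\le e^{-1/2}$. Theorem 1 holds with $c\ge c_0$ in place of $c\ge1$. For every $c\in[e^{-1},c_0)$ there is an example that satisfies all its other hypotheses and violates (3).*

Numerically, $\kappa\approx1.07$ and $c_0\approx0.48$. These values are not used in the proof.

**Proof.** First, (5) holds for all $u\ge1/\sqrt2$. To see this, put $x=1/(2u^2)\in(0,1]$. Then

$$t=\sqrt2\,\sinh\left(\frac12\log\frac1x\right)\ge\frac1{\sqrt2}\log\frac1x,$$

so $e^{-2t}\le x^{\sqrt2}$. Hence

$$\begin{aligned}
e^{1/(4u^2)}-1&\ge\frac{24x+6x^2+x^3}{48}&&\text{(by the series for }e^{x/2})\\
&\ge\frac{31}{48}\,x^{39/31}&&\text{(by the arithmetic–geometric mean inequality)}\\
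&\ge Ae^{-2t}&&\text{(since }A=\pi^2/6-1<31/48\text{ and }39/31<\sqrt2),
\end{aligned}$$

which gives (5). The proof of Theorem 1 therefore applies whenever $b\ge1/\sqrt2$, that is, whenever $c\ge e^{-1/2}$.

The same substitution gives

$$\kappa\le\int_{1/\sqrt2}^\infty e^{1-u^2}\left(1+\frac1{2u^2}\right)du=\sqrt{e/2}.$$

Thus the continuous concave function $g(c)=\sqrt{\log(ce)}-\kappa c$ is negative at $e^{-1}$ and nonnegative at $e^{-1/2}$. Its first zero $c_0$ lies in $(e^{-1},e^{-1/2}]$, and $g\ge0$ on $[c_0,e^{-1/2}]$. For $c$ in the latter interval, integrating the first inequality of (4) gives $\mathbb EZ\le\kappa c\le\sqrt{\log(ce)}$. Then (3) follows from (7).

It remains to construct the example. Fix $c\in[e^{-1},c_0)$, so that $\kappa c>\sqrt{\log(ce)}$. Let $X$ be uniform on $[0,1]$, let $Y=0$, and use the 0-1 loss. Let every $\mathcal F_k$ consist of all measurable maps $[0,1]\to\{0,1\}$. Then $\inf_{f\in\mathcal F_k}L(f)=L^*=0$.

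Because $c\pi^2/6<1$, there are disjoint intervals $I_k=(a_k,a_k+c/k^2)$ in $[0,1]$. If $X_1\in I_k$, set

$$J=k,\qquad V=\sqrt{\log\frac c{X_1-a_k}}-s_k>0.$$

If $X_1$ lies in none of the intervals, set $J=1$ and $V=0$. For $t\ge0$ we have $\mathbb P[V>t]=c\sum_ke^{-(t+s_k)^2}$, so $\mathbb EV=\kappa c$.

Let $\widehat f_J$ be the indicator of

$$\left\{x\in[0,1]:x<V/\sqrt{2m}\right\}\setminus\{X_1,\dots,X_n\},$$

and let $R_{n,J}=-s_J/\sqrt{2m}$. (Assumption 1 does not restrict the sign of the estimates.) For $k\ne J$, let $\widehat f_k=0$ and $R_{n,k}=1/m$. Every $\widehat f_k$ has empirical loss zero, and so is an empirical minimizer.

The event in (1) forces $X_1\in I_k$ and $V+s_k>\epsilon\sqrt{2m}$, hence $0<X_1-a_k<ce^{-2m\epsilon^2}$. Therefore Assumption 1 holds.

The penalized estimate is zero for $k=J$ and positive otherwise. Hence $K=J$ and $L(f_n)=\min(1,V/\sqrt{2m})$. Since $C_n(1)\le1/m$, inequality (3) would imply

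$$\mathbb E\min\left(\sqrt{2m},V\right)\le\sqrt{2/m}+\sqrt{\log(ce)}.$$

As $m\to\infty$, the left side tends to $\kappa c$ by monotone convergence, while the right side tends to the smaller number $\sqrt{\log(ce)}$. So (3) fails for all sufficiently large $m$. ∎
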